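# Good stationary policies are as hard to find as colorings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mundhenk, Goldsmith and Lusena proved that it is NP-complete to decide whether a finite-horizon partially-observable Markov decision process (POMDP) has a stationary policy with positive performance, even for nonnegative rewards. They also proved that, for any $\varepsilon<1$, optimal stationary policies can be $\varepsilon$-approximated exactly if P = NP. We give a simpler proof. It uses a process whose transitions and rewards depend only on the length of the input. Its observation function is the edge list of a graph, and its policies with positive performance are the proper 3-colorings of that graph. For unrestricted rewards we add short proofs for fully-observable processes and for time-dependent policies.

## 1 Introduction

A robot without memory stands in a circular corridor of rooms. Every room has a sign and three buttons, and the robot chooses a button according to the sign. Pressing it opens the door to the next room. In every second room, however, the door stays shut if the robot chooses the same button as in the room before. Can the robot be programmed to get all the way around? Read the signs as vertices, the pairs of rooms as edges, and the buttons as colors. Then the question is whether a graph is 3-colorable.

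The corridor is a POMDP, and the robot's program is a *stationary policy*. This example contains the whole hardness argument for the main result of Mundhenk, Goldsmith and Lusena [10, Theorems 3.3, 5.1 and 5.3], which says the following.

- It is NP-complete to decide whether a POMDP with nonnegative rewards has a stationary policy with positive performance.
- For any $0<\varepsilon<1$, optimal stationary policies for such POMDPs can be $\varepsilon$-approximated in polynomial time if and only if P = NP.
- A stationary policy with at least average performance can be found in polynomial time if and only if P = NP.

The standard proof is the reduction from 3SAT in [10]. It is repeated in [9], where the NP-completeness result is also credited to Littman [8]. The formula is compiled into the transitions. A true literal jumps to the next clause, a false literal passes to the next literal, and the last literal of a clause and the last clause need their own rules. In [10] this takes a transition table with six cases, two sink states, and two claims describing the trajectory of an assignment. A version for games by Raju, Ehlers and Topcu [12] scans all variables for each clause and evaluates the clause in a hidden bit.

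We keep the central idea of these proofs, that equal observations force equal actions. They are not long, and what we save is the compilation and its verification. Our process has one transition rule with one exception, and this rule does not depend on the graph. There are no sinks or gadgets, and the input is copied unchanged into the observation function. Every policy passes the positions in the same order until it gets stuck. A look at one step therefore proves both directions of the reduction. Testing a coloring by asking for the two ends of an edge is a familiar device (see e.g. [4]), but we know of no earlier use of it for this theorem.

Two other approaches are close. Reductions that test one random constraint, as in [2], separate success probability 1 from at most $1-1/m$. As they stand, they need a threshold or a negative reward, and so do not give the first statement above. Ajdarów, Main, Novotný and Randour [1] reduce Hamiltonian cycle to the existence of a strategy that ignores the counter of a one-counter process. That counter can be regarded as hidden state. This route takes the product of the input graph with a counter, and it needs an additional argument about repeated vertices.

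For fully-observable processes, [10] leaves the stationary problem open. Chatterjee and Doyen [3, Theorem 2] have since proved NP-completeness with a threshold and a horizon given in the input, using the hardness of finding two disjoint directed paths. We include a direct proof for the exact problem of [10]. It combines the link between stationary policies and Hamiltonicity [5] with a prize followed by a costly loop, as in [3, Example 2]. We also treat time-dependent policies, so that all of [10, Theorem 3.5] is covered. The main result depends on neither supplement.

Section 2 fixes the model, Section 3 contains the reductions, and Section 4 derives nonapproximability.

## 2 Definitions and Preliminaries

We use the NP-completeness of two textbook problems [6]. The second one is needed only for Theorem 3.2.

- *3-colorability:* given an undirected graph without loops, is there a *proper* coloring, i.e. a map from the vertices to $\{0,1,2\}$ that gives the two ends of each edge different values?
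- *Hamiltonian path:* given a directed graph and vertices $x\neq y$, is there a path from $x$ to $y$ that visits each vertex exactly once?

### 2.1 Markov Decision Processes

We use the model of [10]. A POMDP $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$ has finite sets $\mathcal S$, $\mathcal A$, $\mathcal O$ of states, actions and observations, and starts in $s_0$. In state $s$ the controller sees $o(s)$. If it takes action $a$, it earns the integer $r(s,a)$, and the process moves to $s'$ with probability $t(s,a,s')$. For fixed $s$ and $a$ these probabilities sum to 1 or to 0. In our constructions the sum is always 1. The process is *fully-observable* (an *MDP*) if $o$ is the identity.

All functions are given as tables. With $n=|\mathcal S|$, there are at most $n$ actions, probabilities are $n$-bit binary fractions, and rewards are $n$-bit integers.

### 2.2 Policies and Performances

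A *stationary policy* is a map $\pi:\mathcal O\to\mathcal A$. A *time-dependent policy* chooses the action $\pi(o(s),j)$ in state $s$ at step $j=1,2,\dots$. The *performance* $\mathrm{perf}(M,\pi)$ is the expected total reward of the first $n$ steps.¹ The *policy existence problem* for either type asks whether some policy of that type has positive performance. We write $\mathrm{val}(M)$ for the largest performance of a stationary policy.

Performances can be computed in polynomial time. Let $T_j$ be the transition matrix and $r_j$ the reward vector selected by $\pi$ at step $j$, and let $e$ be the unit row vector of $s_0$. Then

$$\mathrm{perf}(M,\pi)=\sum_{j=1}^{n} e\,T_1\cdots T_{j-1}\,r_j , \tag{1}$$

and all numbers in this calculation have $O(n^2)$ bits.

¹ This is the definition in [9] and the verbal definition in [10]. Read literally, the formula in [10] sums over trajectories with $n$ states, hence $n-1$ steps. That quantity is again a sum of matrix products. The only other changes are that the value 3 in (2) becomes 2, and that the prize 2 in the proof of Theorem 3.2 must be replaced by 1.

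## 3 Policy existence problems

If the observations are the vertices of a graph and the actions are colors, then a stationary policy is a coloring. The process only has to show it the edges one after another.

**Theorem 3.1** *Deciding whether a POMDP with nonnegative rewards has a stationary policy with positive performance is* NP*-complete. The same holds for unrestricted rewards.*

**Proof** By (1), a policy is a certificate that can be checked in polynomial time, whatever the signs of the rewards.

For hardness, let $G=(V,E)$ be a graph with $m\ge1$ edges, listed as

$$v_0v_1,\quad v_2v_3,\quad\dots,\quad v_{2m-2}v_{2m-1}.$$

A state of the POMDP $M(G)$ consists of a pointer into this list and the previous action:

$$\mathcal A=\{0,1,2\},\qquad \mathcal S=\{0,\dots,2m-1\}\times\mathcal A,\qquad s_0=(0,0),\qquad \mathcal O=V,\qquad o(i,c)=v_i .$$

Action $a$ leads from $(i,c)$ to $((i+1)\bmod 2m,\;a)$, except that the state does not change if $i$ is odd and $a=c$. A step earns 1 if it moves the pointer from $2m-1$ to $0$, and earns 0 otherwise. These tables can be written down in polynomial time.

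Fix a policy $\pi:V\to\{0,1,2\}$. Whenever the pointer arrives at an odd position $i$, the stored action is $\pi(v_{i-1})$ and the next action is $\pi(v_i)$. So the pointer moves on if the ends of the edge $v_{i-1}v_i$ have different colors, and otherwise it stays there forever. Thus a proper coloring completes three laps in the $|\mathcal S|=6m$ steps, and any other policy completes none:

$$\mathrm{perf}(M(G),\pi)=\begin{cases}3,&\text{if $\pi$ is a proper coloring of $G$,}\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$

Hence $M(G)$ has a stationary policy with positive performance iff $G$ is 3-colorable. ∎

No work is hidden in the choice of 3-colorability, since the same process also handles satisfiability directly. Let the observations be the clauses and the actions the literals, and let the list contain all ordered pairs of clauses, including equal ones. Block the pointer at an odd position $i$ if $a\notin v_i$ or $a=\neg c$. A policy then completes a lap iff it selects a literal from each clause and no two selected literals are complementary. Such a selection exists iff the formula is satisfiable, as in Karp's reduction to the clique problem [7].

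If negative rewards are allowed, even the pointer can be dropped. The graph itself serves as the process, and the horizon does the counting.

**Theorem 3.2** *Deciding whether a fully-observable MDP has a stationary policy with positive performance is* NP*-complete.*

**Proof** Membership follows from (1). For hardness, take a directed graph with $n\geq3$ vertices and two vertices $x\ne y$. States and actions are the vertices, and $s_0=x$. Action $w$ moves the process from $u\neq y$ to $w$ if $(u,w)$ is an arc. In all other cases the state does not change. The step that first enters $y$ earns a prize of 2, each step taken in $y$ earns $-1$, and all other steps earn 0.

Under a stationary policy, a trajectory that repeats a vertex before reaching $y$ cycles forever and earns 0. Any other trajectory reaches $y$ along a simple path, with $\ell\le n-1$ arcs, and earns $2-(n-\ell)$. This is positive iff $\ell=n-1$. Every simple path from $x$ to $y$ is followed by some stationary policy. So positive performance is possible iff there is a Hamiltonian path from $x$ to $y$. ∎

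A time-dependent policy can use a different coloring at each step, so its consistency has to be tested too. We let two steps play the two parts in the coloring game of [4]. This is a team decision problem of the kind studied by Papadimitriou and Tsitsiklis [11].

**Theorem 3.3** *Deciding whether a POMDP has a time-dependent policy with positive performance is* NP*-complete.*

**Proof** Only the first $n$ steps of a policy matter, so membership follows from (1).

For hardness, extend the edge list of $G$ by the pair $vv$ for each vertex $v$. Repeat pairs until their number $m$ is the next power of 2. Take the actions, states and observations of Theorem 3.1 for this list, and add a new initial state and an absorbing state $z$, each with its own observation.

The first step earns 1 and leads to each state $(2j,0)$, $0\le j<m$, with probability $1/m$. Action $a$ leads from $(2j,c)$ to $(2j+1,a)$, and from $(2j+1,c)$ to $z$. The latter step earns $-m$ if exactly one of the equations $a=c$ and $v_{2j}=v_{2j+1}$ holds. All other rewards are 0.

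The performance of $\pi$ is 1 minus the number of pairs in the list on which it is penalized. It avoids the penalty on all pairs $vv$ iff $\pi(\cdot,2)$ and $\pi(\cdot,3)$ agree on $V$. In that case it avoids the penalty on all edges iff this common coloring is proper. So positive performance is possible iff $G$ is 3-colorable. ∎

## 4 Nonapproximability

Let $0<\varepsilon<1$. An *$\varepsilon$-approximation* is a polynomial-time algorithm that, given $M$, outputs a stationary policy $\pi$ such that $\mathrm{perf}(M,\pi)\ge(1-\varepsilon)\,\mathrm{val}(M)$ whenever $\mathrm{val}(M)>0$.² By (2), any guarantee that forces positive performance on $M(G)$ forces a proper coloring.

**Theorem 4.1** *For each fixed $0<\varepsilon<1$, these four statements are equivalent.*

1. P = NP.
2. *An optimal stationary policy can be computed in polynomial time for every POMDP.*
3. *There is an $\varepsilon$-approximation for POMDPs with nonnegative rewards.*
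4. *For POMDPs with nonnegative rewards, one can compute in polynomial time a stationary policy whose performance is at least the average over all stationary policies.*

*They remain equivalent if rewards are unrestricted in statements 3 and 4.*

**Proof** Assume P = NP. By (1), the question whether a given policy is optimal is in coNP, hence in P. So the question whether a partial map from $\mathcal O$ to $\mathcal A$ extends to an optimal policy is in NP, hence in P. Fixing the actions one observation at a time gives statement 2.

Statement 2 implies statements 3 and 4 for unrestricted rewards, and these imply their versions for nonnegative rewards.

Now assume statement 3 or 4, and run the algorithm on $M(G)$. If $G$ is 3-colorable, then by (2) both $(1-\varepsilon)\,\mathrm{val}(M(G))$ and the average performance are positive. The output then has positive performance, so it is a proper coloring. If $G$ is not 3-colorable, no output is a proper coloring. Checking the output therefore decides 3-colorability in polynomial time, and P = NP. ∎

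² In [10] the inequality is strict and the proviso $\mathrm{val}(M)>0$ is not stated. Without the proviso, no policy meets the strict inequality when $\mathrm{val}(M)\le0$. The proof of Theorem 4.1 works for the strict inequality as well.

## 5 Conclusion

The NP-hardness of the stationary policy existence problem, the nonapproximability of optimal policies, and the hardness of matching the average policy all follow from equation (2). The process behind that equation is deterministic, has three actions and rewards 0 and 1, and stores only its position and the last action. The problem is therefore already hard when the transitions and rewards are fixed for each size and only the observation function varies.
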